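\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xb}{\bar{\bx}}
\newcommand{\TCB}{\textsc{tcb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{A Short Regret Analysis for Online Clustering of Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary one-page proof of the regret bound of Gentile, Li and Zappella for the CLUB algorithm, with all of its terms and under its original hypotheses. The proof is short because, as we show, those hypotheses can only hold in dimension one. We therefore give a second short proof, under weaker hypotheses that can be met in every dimension. It applies to the same algorithm, sharpens the leading term of the bound, and retains the dependence on the geometry of the clusters, up to a lower-order correction that we show to be necessary.
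\end{abstract}

\section{Introduction}
A recommender system learns faster if it can pool the feedback of users with the same tastes. When the groups of like-minded users are not given, they must be discovered from the same feedback that drives the recommendations. \citet{glz14}, henceforth GLZ, modeled this task as a linear contextual bandit problem with $n$ users in $m$ hidden clusters. Their algorithm, CLUB, maintains a graph over the users, pools data within connected components, and cuts an edge when its endpoints disagree. Their main theorem gives regret of order $\sqrt T$, with a leading coefficient governed by $m$ instead of $n$, and with a transient term that reflects the distances between clusters.

The original proof runs through six lemmas and uses a matrix Freedman inequality, self-normalized bounds for all $2^m$ unions of clusters, and several Bernstein inequalities. Later analyses are more direct, but they give up the geometric factor in the transient term.\footnote{Earlier work, and the ideas we take from it, are discussed in Appendix~\ref{a:related}.}

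In this paper we first prove the theorem exactly as stated (Theorem~\ref{t:glz}). It assumes that squared projections of the contexts have small variance. Two applications of the Cauchy--Schwarz inequality show that this is impossible in dimension $d\ge2$. For $d=1$, the estimates of CLUB can be written in closed form, and a single union bound completes the proof. No concentration inequality is needed.

This settles the statement, but does not explain why CLUB works in the situations it was designed for. Theorem~\ref{t:general} does so, with the variance hypothesis replaced by a consequence of it that can be satisfied in any dimension. The main idea is to view the estimate of a wrongly merged cluster as a matrix-weighted average of its members' estimates. These estimates are close to one another, since otherwise the edges joining them would have been cut. Wrongly merged clusters thus need no probabilistic analysis of their own.

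\section{Learning Model}\label{s:model}
The model is that of GLZ. The set of users $V=\{1,\dots,n\}$ is split into unknown \emph{true clusters} $V_1,\dots,V_m$, of sizes $v_1,\dots,v_m$. Cluster $V_j$ has a unit vector $\bu^{(j)}\in\R^d$, and $\|\bu^{(j)}-\bu^{(j')}\|\ge\gamma>0$ for $j\ne j'$. We write $\bu_i=\bu^{(j)}$ for $i\in V_j$, and $SD(\bu)=\sum_{j=1}^m\|\bu-\bu^{(j)}\|$.

In round $t=1,2,\dots$, a user $i_t$ is drawn uniformly from $V$, independently of the past. A number $c_t\le c$ is chosen as a function of $i_t$ and the past, and unit context vectors $\bx_{t,1},\dots,\bx_{t,c_t}\in\R^d$ are revealed. The learner picks one of them, $\xb_t$, and observes
\[
a_t=\bu_{i_t}^\top\xb_t+\eta_t\in[-1,1].
\]
Given the past, the user and the contexts, the noise $\eta_t$ has mean zero and variance at most $\sigma^2$. The regret in round $t$ is
$r_t=\max_k\bu_{i_t}^\top\bx_{t,k}-\bu_{i_t}^\top\xb_t\le2$.

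We denote by $\E_t$ and $\Var_t$ the expectation and variance given $i_t$, $c_t$ and all rounds before $t$. Matrix norms are operator norms unless marked otherwise. GLZ make the following assumption on the contexts.
\begin{itemize}
\item[(G)] Given $i_t$, $c_t$ and the past, the contexts are i.i.d.\ copies of a unit vector $X$ whose matrix $\Sigma=\E[XX^\top]$ has smallest eigenvalue $\lambda>0$. For every unit $\bz$, the variable $(\bz^\top X)^2$ is conditionally sub-Gaussian about its mean, with variance parameter
\[
\nu^2=\Var_t\bigl[(\bz^\top X)^2\bigr]\le\frac{\lambda^2}{8\log(4c)}.
\]
\end{itemize}

\section{The Algorithm}\label{s:alg}
We recall the version of CLUB to which the theorem of GLZ refers. Their replacement of $\delta\in(0,1)$ by $\delta/10.5$ is already made in the formulas below. All statistics are taken at the beginning of the round $t$ under discussion, and we omit the index $t$. For $U\subseteq V$, let $N_U$ be the number of rounds $s<t$ with $i_s\in U$. With sums running over these rounds, let
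\[
S_U=\sum_s\xb_s\xb_s^\top,\qquad M_U=I+S_U,\qquad \bw_U=M_U^{-1}\sum_s a_s\xb_s .
\]
For $U=\{i\}$ we write $N_i,S_i,M_i,\bw_i$. The confidence functions are
\[
\TCB_U(\bx)=\sqrt{\bx^\top M_U^{-1}\bx}\,\Bigl(\sigma\sqrt{2\log\tfrac{21\det M_U}{\delta}}+1\Bigr),
\qquad
\rho_i=\frac{\beta_t}{\sqrt{1+A(N_i)}},
\]
where
\[
\beta_t=\sigma\sqrt{2d\log t+2\log\tfrac{21}{\delta}}+1,\qquad
A(k)=\Bigl(\tfrac{\lambda k}{4}-8L_k-2\sqrt{kL_k}\Bigr)_+,\qquad
L_k=\log\tfrac{21nd(k+3)}{\delta}.
\]
CLUB starts from the complete graph on $V$. Each round has two steps.
\begin{enumerate}
\item Let the \emph{current cluster} $U$ be the connected component of $i_t$. Play a context maximizing $\bw_U^\top\bx+\TCB_U(\bx)$, with ties broken by a fixed rule.
\item \emph{Test} every remaining edge $(i_t,\ell)$, and delete it if $\|\bw_{i_t}-\bw_\ell\|>\rho_{i_t}+\rho_\ell$.
\end{enumerate}

\subsection{Regret Analysis}
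The notation $\tO$ hides absolute constants and factors logarithmic in $1/\delta$, $m$, $n$ and $T$. Both theorems below are proved in the appendix.

\begin{theorem}[Theorem 1 of GLZ]\label{t:glz}
Under \textup{(G)}, with probability at least $1-\delta$, CLUB satisfies
\begin{align}
\sum_{t=1}^Tr_t
=\tO\Biggl(&(\sigma\sqrt d+1)\sqrt m\,\Biggl(\frac n{\lambda^2}+\sqrt T\Bigl(1+\sum_{j=1}^m\sqrt{\frac{v_j}{\lambda n}}\Bigr)\Biggr)\notag\\
&\quad+\Bigl(\frac n{\lambda^2}+\frac{n\sigma^2d}{\lambda\gamma^2}\Bigr)\E[SD(\bu_{i_t})]+m\Biggr).\label{e:glz}
\end{align}
In particular, as $T$ grows large,
\begin{equation}\label{e:asymptotic}
\sum_{t=1}^Tr_t=\tO\Biggl((\sigma\sqrt d+1)\sqrt{mT}\,\Bigl(1+\sum_{j=1}^m\sqrt{\frac{v_j}{\lambda n}}\Bigr)\Biggr).
\end{equation}
\end{theorem}

\begin{remark}
The proof shows that (G) forces $d=1$ and $m\le2$, and that the regret is then $\tO(n(1+\sigma^2))$. The obstruction to $d\ge2$ is Lemma~\ref{l:variance}, which does not use the normalization $\|X\|=1$.
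\end{remark}

In the next theorem (G) is dropped, and $\lambda>0$ is simply the parameter given to the algorithm.

\begin{theorem}\label{t:general}
Suppose that, for a fixed symmetric matrix $Q\succeq\frac\lambda2I$ and a number $\kappa\ge1$, the following hold in every round:
\begin{itemize}
\item[\textup{(H1)}] $Q\preceq\E_t[\xb_t\xb_t^\top]\preceq Q+\kappa\lambda I$;
\item[\textup{(H2)}] given the past, the user and the contexts, $\eta_t$ is $\sigma$-sub-Gaussian, that is, the conditional mean of $e^{\theta\eta_t}$ is at most $e^{\theta^2\sigma^2/2}$ for all $\theta\in\R$.
\end{itemize}
Then, with probability at least $1-\delta$, CLUB satisfies
\begin{equation}\label{e:general}
\sum_{t=1}^Tr_t=\tO\Biggl(\frac n{\lambda^2}+\kappa\,(m-1)\,\frac{n(\sigma^2d+1)}{\lambda\gamma}+(\sigma\sqrt d+1)\sqrt{\frac{mT}{\lambda}}\Biggr).
\end{equation}
\end{theorem}

\begin{remark}
Condition (G) implies (H1) with $\kappa=1$, for a reason unrelated to Lemma~\ref{l:variance}. Fix a unit $\bz$ and let $Z_k=(\bz^\top\bx_{t,k})^2-\bz^\top\Sigma\bz$. For $\theta>0$, Jensen's inequality gives
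$\exp(\theta\,\E_t\max_k|Z_k|)\le2c\,e^{\theta^2\nu^2/2}$. Optimizing over $\theta$,
\[
\bigl|\bz^\top(\E_t[\xb_t\xb_t^\top]-\Sigma)\bz\bigr|\le\E_t\max_k|Z_k|\le\sqrt{2\nu^2\log(2c)}\le\lambda/2 ,
\]
so $Q=\Sigma-\frac\lambda2I$ works. Unlike (G), condition (H1) can be met for all $d$ and $c$; see Appendix~\ref{a:comments}.

Condition (H2) is what GLZ use when they invoke \citet{aps11}, although their model only bounds the variance. It is automatic for $\sigma\ge1$, by Hoeffding's lemma. It also holds under (G), where the noise turns out to be zero.
\end{remark}

\begin{remark}\label{r:compare}
We have $\E[SD(\bu_{i_t})]\ge(m-1)\gamma$ and $\sum_j\sqrt{v_j/n}\ge1$. Hence, for $\kappa=1$, the bound \eqref{e:general} implies \eqref{e:glz} with $\sigma^2d$ replaced by $\sigma^2d+1$. This replacement is immaterial when $\sigma^2d\ge1$, and it never affects \eqref{e:asymptotic}. Under (H1) and (H2) it cannot be avoided, as shown in Appendix~\ref{a:comments}. The leading term of \eqref{e:general} is smaller than \eqref{e:asymptotic} by the factor $\sum_j\sqrt{v_j/n}$, which equals $\sqrt m$ for clusters of equal size.
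\end{remark}

\appendix
\section{Appendix}
We give the two proofs, followed by three examples and a discussion of earlier work.

\subsection{Proof of Theorem 1}
Two lemmas precede the proof. The first says that a random vector spread over two directions must have a squared projection that fluctuates.

\begin{lemma}\label{l:variance}
Let $d\ge2$, and let $X\in\R^d$ be a bounded random vector with $\E[XX^\top]\succeq\lambda I$, where $\lambda>0$. Then
\[
v:=\max_{\|\bz\|=1}\Var\bigl[(\bz^\top X)^2\bigr]\ge\lambda^2/2 .
\]
\end{lemma}
\begin{proof}
Let $Y$ and $Z$ be the coordinates of $X$ along two orthonormal eigenvectors of $\E[XX^\top]$, so that $\E[Y^2],\E[Z^2]\ge\lambda$ and $\E[YZ]=0$. Both $(Y\pm Z)/\sqrt2$ are projections of $X$ on unit vectors, and
\[
YZ=\frac12\Bigl(\frac{Y+Z}{\sqrt2}\Bigr)^2-\frac12\Bigl(\frac{Y-Z}{\sqrt2}\Bigr)^2 .
\]
By Cauchy--Schwarz, $\Var[YZ]\le v$ and $|\mathrm{Cov}(Y^2,Z^2)|\le v$. Therefore
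\[
\lambda^2\le\E[Y^2]\,\E[Z^2]=\Var[YZ]-\mathrm{Cov}(Y^2,Z^2)\le2v.\qedhere
\]
\end{proof}

The second lemma serves both theorems. Taking traces shows that $\lambda\le2/d\le2$ in either setting. Put
\[
L=L_T,\qquad\beta=\beta_T,\qquad B=\lceil nL\rceil,\qquad k_0=\lceil2^{10}L/\lambda^2\rceil,\qquad\eps(k)=\beta\sqrt{8/(\lambda k)} .
\]
For $q=0,1,\dots$, \emph{block} $q$ consists of rounds $qB+1,\dots,(q+1)B$.

\begin{lemma}\label{l:blocks}
For $k_0\le k\le T$ we have $2\sqrt{kL_k}\le\lambda k/16$ and $A(k)\ge\lambda k/8$. With probability at least $1-\delta/21$, every user is served in each of the first $T$ blocks. In that case, in every round $t\le T$ of a block $q\ge k_0$, every user has $N_i\ge q$ and $\rho_i\le\eps(q)$.
\end{lemma}
\begin{proof}
Since $L_k\le L\le\lambda^2k/2^{10}$, both $2\sqrt{kL_k}$ and $8L_k$ are at most $\lambda k/16$. The probability that some user misses one of the $T$ blocks is at most $nT(1-1/n)^B\le nTe^{-L}\le\delta/21$. The last statement follows from the first two.
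\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:glz}]
As $8\log(4c)>2$, Lemma~\ref{l:variance}, applied to the conditional law of $X$, shows that $d=1$. Thus $\lambda=1$, all contexts and user vectors equal $\pm1$, and $m\le2$. A payoff in $[-1,1]$ with conditional mean $\pm1$ equals that mean almost surely. So, if $U$ is contained in a true cluster with vector $\bu$, then
\[
\bw_U=\frac{N_U}{N_U+1}\,\bu .
\]
This formula has two consequences.
\begin{itemize}
\item[(i)] We have $|\bw_i-\bu_i|=1/(1+N_i)\le\rho_i$, because $\beta_t\ge1$ and $A(k)\le k$. Hence no edge inside a true cluster is ever deleted.
\item[(ii)] If the current cluster $U$ is a true cluster and $N_U\ge1$, then $r_t=0$. Indeed, $\bw_U$ has the sign of $\bu_{i_t}$, and $\TCB_U(1)=\TCB_U(-1)$.
\end{itemize}
If $m=1$, only the first round can incur regret, and \eqref{e:glz} follows.

Let $m=2$, and work on the event of Lemma~\ref{l:blocks}. Take $q=k_0+\lceil32\beta^2\rceil$, so that $\eps(q)<1/2$, and suppose that block $q$ ends before round $T$. During this block, any two users $i,\ell$ in different true clusters satisfy
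\[
|\bw_i-\bw_\ell|=\frac{N_i}{N_i+1}+\frac{N_\ell}{N_\ell+1}\ge1>\rho_i+\rho_\ell .
\]
Since $i$ is served in the block, the edge $(i,\ell)$ is gone by its end. By (i) and (ii), no later round incurs regret. Whether or not block $q$ ends before round $T$, we obtain
\[
\sum_{t=1}^Tr_t\le2(q+1)B=\tO\bigl(n(1+\sigma^2)\bigr).
\]
Here $\E[SD(\bu_{i_t})]=2$ and $\gamma\le2$, so the term of \eqref{e:glz} containing $SD$ is at least $2n+n\sigma^2/2$. This proves \eqref{e:glz}, and with it \eqref{e:asymptotic}.
\end{proof}

\subsection{Proof of Theorem 2}
This proof does not use Lemma~\ref{l:variance}. It relies on two standard martingale inequalities.

\medskip\noindent
\textbf{Azuma's inequality in Hilbert space} \citep[Theorem~3.5]{pin94}. If $D_1,\dots,D_k$ are martingale differences of norm at most $b$ in a Euclidean space, then for all $r>0$,
\begin{equation}\label{e:azuma}
\Pr\bigl(\|D_1+\dots+D_k\|\ge r\bigr)\le2e^{-r^2/(2kb^2)} .
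\end{equation}

\noindent
\textbf{The self-normalized bound} \citep[Theorem~1]{aps11}. In some filtration, let $\by_s\in\R^d$ be predictable, and let $\eta_s$ be adapted and conditionally $\sigma$-sub-Gaussian. Fix $a>0$ and $p\in(0,1)$. With probability at least $1-p$, for all $t$, the sums $\bxi=\sum_{s<t}\eta_s\by_s$ and $S=\sum_{s<t}\by_s\by_s^\top$ satisfy
\begin{equation}\label{e:selfnorm}
\bxi^\top(aI+S)^{-1}\bxi\le\sigma^2\bigl(\log\det(I+S/a)+2\log(1/p)\bigr).
\end{equation}

We need them only for single users and true clusters.

\begin{lemma}\label{l:conf}
With probability at least $1-\delta/2$, the following hold in all rounds $t$.
\begin{enumerate}
\item For every user $i$, with $k=N_i$,
\[
\Bigl\|S_i-\sum_{s<t:\,i_s=i}\E_s[\xb_s\xb_s^\top]\Bigr\|\le4\sqrt{kL_k}.
\]
\item If $U$ is a single user or a true cluster, and $\bu$ is its vector, then
\[
\|\bw_U-\bu\|\le\frac{\beta_t}{\sqrt{1+\lambda_{\min}(S_U)/2}} .
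\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} The conditioning in $\E_s$ includes $i_s$. Hence the matrices $\xb_s\xb_s^\top-\E_s[\xb_s\xb_s^\top]$, taken at the successive visits of user $i$, are martingale differences. Each is a difference of two positive semidefinite matrices of trace one, so its Frobenius norm is at most $\sqrt2$. By \eqref{e:azuma}, the claim fails for a given pair $(i,k)$ with probability at most $2e^{-4L_k}$. These probabilities sum to less than $\delta/21$.

\emph{Part 2.} Write $S=S_U$ and $\bxi=\sum_{s<t:\,i_s\in U}\eta_s\xb_s$. We first show that
\begin{equation}\label{e:noise}
\bxi^\top\bigl(I+\tfrac32S\bigr)^{-1}\bxi\le(\beta_t-1)^2 .
\end{equation}
If $d=1$, the payoffs lie in $[-1,1]$ and have mean $\pm1$, so $\bxi=0$. Let $d\ge2$. Since $\beta_t$ contains no $\log n$, we take the union bound over arrival times instead of users. For each $\tau\ge1$, apply \eqref{e:selfnorm} with
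\[
a=\tfrac23,\qquad p=\frac{\delta}{21\tau^2},\qquad\by_s=\xb_s\,\mathbf 1\{s\ge\tau,\ i_s\in U_\tau\},
\]
once with $U_\tau=\{i_\tau\}$ and once with $U_\tau$ the true cluster of $i_\tau$. In both cases $\by_s$ is determined before $\eta_s$ is drawn. The total failure probability is less than $\delta/6$.

If $N_U=0$, then \eqref{e:noise} is trivial. Otherwise, let $\tau<t$ be the first round that served a member of $U$. We have $\det(I+\frac32S)\le(1+\frac{3N_U}{2d})^d\le t^d$ and $4\log\tau\le2d\log t$. So the left side of \eqref{e:noise} is at most
$\frac23\sigma^2\bigl(3d\log t+2\log\frac{21}\delta\bigr)\le(\beta_t-1)^2$.

Now $\bw_U-\bu=(I+S)^{-1}(\bxi-\bu)$. Let $\mu=\lambda_{\min}(S)$. Applying $(1+s)^2\ge(1+\frac s2)(1+\frac{3s}2)$ to the eigenvalues $s$ of $S$, and then \eqref{e:noise}, gives
\[
\|\bw_U-\bu\|\le\frac{\beta_t-1}{\sqrt{1+\mu/2}}+\frac1{1+\mu}\le\frac{\beta_t}{\sqrt{1+\mu/2}} .\qedhere
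\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Work on the events of Lemmas~\ref{l:blocks} and~\ref{l:conf}. The rest of the argument is deterministic. By (H1) and part~1 of Lemma~\ref{l:conf}, followed by part~2,
\begin{equation}\label{e:valid}
\lambda_{\min}(S_i)\ge2A(N_i)\qquad\text{and}\qquad\|\bw_i-\bu_i\|\le\rho_i .
\end{equation}
So no edge inside a true cluster is deleted, and every current cluster is a union of true clusters.

Blocks $0,\dots,k_0$ contribute at most $2(k_0+1)B$ to the regret. Consider a round $t\le T$ in block $q+1$, where $q\ge k_0$. Let $U$ be its current cluster, and let $\bu=\bu_{i_t}$. By \eqref{e:valid} and Lemma~\ref{l:blocks}, $S_i\succeq\frac{\lambda N_i}4I$ for every $i$. Hence
\begin{equation}\label{e:design}
S_U\succeq\frac{\lambda N_U}{4}I,\qquad\|M_U^{-1}\|\le\frac4{\lambda N_U},\qquad N_U\ge q|U| .
\end{equation}
As $\det M_U\le t^d$, it follows that $\TCB_U(\xb_t)\le\eps(N_U)$. If $\bx^*$ is the best context of the round, the selection rule gives $\bw_U^\top(\bx^*-\xb_t)\le\TCB_U(\xb_t)$. Therefore
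\begin{equation}\label{e:round}
r_t\le2\|\bw_U-\bu\|+\eps(N_U).
\end{equation}
We distinguish two cases. In both we use $\sum_{1\le k\le x}\eps(k)\le2\beta\sqrt{8x/\lambda}$.

\medskip\noindent
\emph{Case 1: $U$ is a true cluster.} Part~2 of Lemma~\ref{l:conf}, with \eqref{e:design} and \eqref{e:round}, gives $r_t\le3\eps(N_U)$. Let $T_j$ be the number of rounds up to $T$ that serve $V_j$. The count $N_{V_j}$ increases after each of them, so all rounds of this case together contribute at most
\[
3\sum_{j=1}^m\sum_{k=1}^{T_j}\eps(k)\le6\beta\sqrt{8/\lambda}\,\sum_{j=1}^m\sqrt{T_j}\le17\beta\sqrt{mT/\lambda}.
\]

\noindent
\emph{Case 2: $U$ contains several true clusters.} Every remaining edge $(i,\ell)$ passed a test in block $q$. By \eqref{e:valid} at the time of that test, $\|\bu_i-\bu_\ell\|\le4\eps(q)$. Some such edge joins two different true clusters, so $\gamma\le4\eps(q)$, that is,
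\begin{equation}\label{e:last}
q\le\frac{128\beta^2}{\lambda\gamma^2}.
\end{equation}
Moreover, any $i\in U$ can be reached from $i_t$ by a path that changes true cluster at most $m-1$ times. Thus
\begin{equation}\label{e:close}
\|\bw_i-\bu\|\le\eps(q)+4(m-1)\eps(q)\le5(m-1)\eps(q)\qquad\text{for all }i\in U.
\end{equation}
To pass from the $\bw_i$ to $\bw_U$, note that $M_U\bw_U=\sum_{i\in U}M_i\bw_i$ and $\sum_{i\in U}M_i=M_U+(|U|-1)I$. Hence
\begin{equation}\label{e:average}
\bw_U-\bu=\sum_{i\in U}M_U^{-1}M_i(\bw_i-\bu)+(|U|-1)M_U^{-1}\bu .
\end{equation}
By \eqref{e:design}, $|U|\,\|M_U^{-1}\|\le4/(\lambda q)\le\min\{1,\eps(q)\}$. To bound the weights in \eqref{e:average}, write
\[
M_i=I+\frac{N_i}{N_U}S_U+N_i\Delta_i,\qquad\Delta_i=\frac{S_i}{N_i}-\frac{S_U}{N_U}.
\]
By (H1), part~1 of Lemma~\ref{l:conf}, and Lemma~\ref{l:blocks}, each $S_i/N_i$ lies between $Q-\frac\lambda8I$ and $Q+(\kappa+\frac18)\lambda I$. So does their convex combination $S_U/N_U$, and therefore $\|\Delta_i\|\le(\kappa+\frac14)\lambda$. Since $\|M_U^{-1}S_U\|\le1$, we get
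\[
\sum_{i\in U}\|M_U^{-1}M_i\|\le1+1+4\bigl(\kappa+\tfrac14\bigr)\le7\kappa .
\]
With \eqref{e:round}, \eqref{e:close} and \eqref{e:average}, this gives $r_t\le73\kappa(m-1)\eps(q)$. Summing over the blocks allowed by \eqref{e:last}, the rounds of this case contribute at most $73\kappa(m-1)B\cdot64\beta^2/(\lambda\gamma)$.

\medskip
Adding the three contributions,
\[
\sum_{t=1}^Tr_t\le2(k_0+1)B+4672\,\kappa(m-1)\frac{B\beta^2}{\lambda\gamma}+17\beta\sqrt{\frac{mT}\lambda}.
\]
If $d\le T$, then $L=\tO(1)$, and this is \eqref{e:general}. If $d>T$, the regret is at most $2d\le4/\lambda\le8/\lambda^2$, and \eqref{e:general} holds as well.
\end{proof}

\subsection{Further Comments}\label{a:comments}
\textbf{Condition (H1) can be met in every dimension.}
Let $d\ge2$, and let the contexts be i.i.d.\ uniform on the unit sphere. For unit $\bz$ and $s\in(0,1)$ we have $\Pr(|\bz^\top X|\le s)\le s\sqrt d$. Indeed, this probability is $\frac2\pi\arcsin s$ for $d=2$, and the density of $\bz^\top X$ is at most $\sqrt{d/(2\pi)}$ for $d\ge3$. So, with probability at least $1/2$, all contexts of a round satisfy $|\bz^\top\bx|>1/(2c\sqrt d)$. Whichever context is chosen,
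\[
\frac1{8c^2d}\,I\preceq\E_t[\xb_t\xb_t^\top]\preceq\sum_{k=1}^{c_t}\E_t[\bx_{t,k}\bx_{t,k}^\top]\preceq\frac cd\,I .
\]
Thus (H1) holds with $\lambda=1/(4c^2d)$, $Q=\frac\lambda2I$ and $\kappa=4c^3$. In particular, $\kappa$ does not depend on $d$.

\medskip\noindent
\textbf{The correction in Remark~\ref{r:compare} is necessary.}
Take $d=c_t=2$, $\sigma=0$, $\lambda=1/2$ and $\delta=1/4$, with contexts i.i.d.\ uniform on $\{\pm\be_1,\pm\be_2\}$. The matrix $\E_t[\xb_t\xb_t^\top]$ is diagonal with entries in $[\frac14,\frac34]$, so (H1) holds with $Q=I/4$ and $\kappa=1$. Take two clusters of size $n/2$ with vectors $(\sqrt{1-\gamma^2/4},\pm\gamma/2)$, and let $\gamma=1/n$ and $T=n^3$.

Each $S_i$ is diagonal, and $\bw_i=(I+S_i)^{-1}S_i\bu_i$ shrinks each coordinate of $\bu_i$ toward zero. When \eqref{e:valid} holds, the first coordinates of $\bw_i$ and $\bw_\ell$ therefore differ by at most $\max\{\rho_i,\rho_\ell\}$, and the second by at most $\gamma$. By a Chernoff bound, with probability $1-o(1)$ as $n\to\infty$, no user is served more than $2n^2$ times. Then every radius is at least $(1+n^2/4)^{-1/2}\ge\gamma$. Hence, with probability at least $3/4-o(1)$, no edge is deleted by round $T$, and the run coincides with one in which deletions are disabled.

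In the latter run the choice of $\xb_t$ ignores $i_t$. In each round, with conditional probability $1/16$, the contexts are $\be_2$ and $-\be_2$ and the wrong one is chosen, at cost $\gamma$. So CLUB has regret at least $\gamma T/32=n^2/32$ with probability at least $3/4-o(1)$. This matches the middle term of \eqref{e:general}, whereas the right side of \eqref{e:glz} is $\tO(n^{3/2})$.

\medskip\noindent
\textbf{Why (H1) is two-sided.}
For a true cluster $V_j\subseteq U$, the proof of part~2 of Lemma~6 in GLZ uses $\|M_U^{-1}S_{V_j}\|\le1$. This can fail for matrices that do not commute. If $S=K\be_1\be_1^\top$ and $S'=K\by\by^\top$, with $\by=(\cos\theta,\sin\theta)$ and $0<\theta<\pi/2$, then $\|(I+S+S')^{-1}S\|\to1/\sin\theta$ as $K\to\infty$. The step is harmless for $d=1$. In higher dimension, the upper bound in (H1) is what controls the weights in \eqref{e:average}, and it is used nowhere else. If only the lower bound in (H1) is known, one may take $\kappa=2/\lambda$, which changes only the middle term of \eqref{e:general}.

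\subsection{Related Work}\label{a:related}
The model, the algorithm and Theorem~\ref{t:glz} are due to \citet{glz14}. So are two ideas used in the proof of Theorem~\ref{t:general}: turning linear growth of $\lambda_{\min}(S_i)$ and the bound of \citet{aps11} into Euclidean confidence balls, and analyzing the edge test by the triangle inequality.

The simplest earlier route known to us is the two-phase argument of \citet{lz18}, also followed by \citet{lcll19} and \citet{lldl25}. It waits until the clustering is correct and then applies the usual linear bandit analysis to each cluster. It still needs eigenvalue concentration and self-normalized bounds, neither of which appears in our proof of Theorem~\ref{t:glz}. These papers obtain a leading term $\tO(d\sqrt{mT})$, so the saving of a factor $\sqrt m$ is not new in itself. Their bounds concern the expected regret of variants of CLUB, and their transient terms lack the factor $\E[SD(\bu_{i_t})]$, so they do not give \eqref{e:glz}. Our Case~1 corresponds to their second phase, while Case~2 replaces the wait.

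\citet{wxlll23} drop the upper limit on the variance in (G), and bound the regret caused by pooling nearby users in a misspecified model. They observe that discrepancies add up along paths of the graph, and for this reason modify the algorithm to pool direct neighbors only. Inequality \eqref{e:close} uses the same observation, with at most $m-1$ steps that matter. An operator norm issue like the one in Appendix~\ref{a:comments} is known in non-stationary bandits; see \citet{frac21}.

Closest to Lemma~\ref{l:variance} are \citet{lldl25}. They argue informally that the variance condition in (G) conflicts with the eigenvalue condition, note that no example satisfying both had been given, and suggest that there may be none. Lemma~\ref{l:variance} confirms this for every $d\ge2$. We are not aware of an earlier proof. Its constant is sharp, as the uniform distribution on the circle shows.

\subsection{Further Research}
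We have not determined whether the dependence on $\kappa$ and $m$ in the middle term of \eqref{e:general} is optimal. We have also not treated noise that is only bounded in variance when $d\ge2$ and $\sigma<1$. That case may require different deletion thresholds.

\end{document}
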